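# Selective sampling algorithms for neural networks with many classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective sampling is well understood when the class probabilities follow a generalized linear model. We prove guarantees of the same form when they come from a neural network whose weights are all unknown. The network has logistic or SiLU units with bounded pre-activations. Its output layer has full column rank, so there are at least as many classes as hidden units.

On any adversarial stream and for any cost matrix, our algorithm has regret $\epsilon T_\epsilon+Q\epsilon^{-1-\alpha}$ and makes $T_\epsilon+Q\epsilon^{-2-\alpha}$ queries. Here $T_\epsilon$ counts the rounds with margin at most $\epsilon$, and $\alpha>0$ is arbitrary. The factor $Q$ is quasi-polynomial in the size of the network, for any width and polylogarithmic depth. The running time is also quasi-polynomial for two-layer softmax networks and for deep networks with a linear output.

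The large number of classes is essential. We exhibit networks with $k$ hidden units and a binary decision problem for which $\exp(O(\log^4k))$ fine-grained labels suffice, while binary labels force $2^{\Omega(k)}$ queries or regret.

## 1. Introduction

A selective sampler makes a prediction on every example of a stream and pays only for the labels it requests. Cesa-Bianchi et al. (2009) and Dekel et al. (2010) showed that few labels are needed when the label probabilities are linear in the features, even if an adversary chooses the stream. Agarwal (2013) extended this to $K$ classes, general costs and generalized linear models. In dimension $d$, and up to constants depending on the link and the costs, he obtained regret $\epsilon T_\epsilon+\widetilde O(d/\epsilon)$ with $T_\epsilon+\widetilde O(d^2K/\epsilon^2)$ queries.

These results assume that the right features are given. We ask whether the savings survive when the features have to be learned too.

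The known evidence is mostly negative. Sekhari et al. (2023) treat general model classes, with a query bound proportional to the eluder dimension. That dimension is exponential in $d$ for a single ReLU unit (Dong et al., 2021; Li et al., 2022), and so is the label complexity (Zhu & Nowak, 2022). Positive results for networks are stated in terms of a fixed tangent kernel (Wang et al., 2021), or have nonparametric rates that are exponential in $d$ (Zhu & Nowak, 2022). Shallow smooth networks with small Euclidean weights can also be embedded in a kernel class (Shalev-Shwartz et al., 2011; Goel & Klivans, 2019). Information-gain arguments (Huang et al., 2021) then lead to bounds of the type $d^{O(\log(1/\epsilon))}$, where the exponent of $1/\epsilon$ grows with the dimension.

We show that multiclass labels change the answer. Theorem 1 recovers the bounds of the linear theory, up to a quasi-polynomial factor and an arbitrarily small loss in the exponent, whenever the output layer has full column rank. We know of no earlier distribution-free query bound for such networks that is subexponential in their size. Theorem 2 shows that the same networks can need exponentially many queries if the annotator reports only the binary label on which the cost depends.

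The obvious approach is to approximate the network by a polynomial and run a linear sampler. This fails. Degree $m$ gives error $e^{-O(m)}$ and about $d^m$ features, and extrapolation can amplify the error by the square root of the number of features (Lattimore et al., 2020).

We instead find a polynomial *equation* that nearly holds between the input and the class probabilities. Its error is $e^{-mJ}$, where $J$ can be almost as large as $\sqrt m$, which is small enough to survive the amplification. Our algorithm never estimates the weights of the network. It needs only the existence of the equation.

Several ingredients come from earlier work.

- Polynomials that are extremely small on the graph of the exponential go back to Hermite (1893); see also Bombieri & Pila (1989) and Coman & Poletsky (2003). We need one that also measures the signed distance to the graph throughout a large box (Proposition 1).
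- Our forecasts use defensive forecasting (Vovk et al., 2005), computed through an expected variational inequality as in Farina & Perdomo (2026).
- The base learner follows the "knows what it knows" protocol of Li et al. (2011), and its copies are arranged by accuracy as in Auer (2002).
- Full-rank output layers appear in work on passive parameter recovery under symmetric or Gaussian inputs (Ge et al., 2019; Bakshi et al., 2019). Daniely (2026) shows that many noiseless labels per example make certain deep models passively learnable. We observe one random class per query and assume no input distribution.

Section 2 describes the model and Section 3 the algorithm. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the appendices.

## 2. Setup and assumptions

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\Delta$ for the probability simplex in $\mathbb R^K$. Labels are identified with the vertices of $\Delta$. The letter $c$ and the $O(\cdot)$ notation denote universal constants.

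### 2.1. Network models for multiclass labels

Let $s(a)=1/(1+e^{-a})$. The activation $\sigma$ is either the logistic function $s(a)$ or the SiLU function $a\,s(a)$. The network has $k$ hidden units, divided into $H$ layers. For $x\in\mathbb R^d$ it computes

$$a=Wx+Uh,\qquad h=\sigma(a),\qquad u=Ah+Vx,\qquad p^*(x)=g(u).\tag{1}$$

Here $U_{lj}=0$ unless unit $j$ lies in an earlier layer than unit $l$, so (1) determines $h\in\mathbb R^k$ layer by layer. The link $g$ is the softmax or the identity. For the softmax we center the columns of $A$ and $V$, which does not change $p^*$. The label of $x$ is drawn from $p^*(x)$.

Taking $H=1$ gives the usual two-layer network, with an optional linear term. Removing the hidden units gives the multinomial logit and linear models. Biases and tanh units are covered by giving $x$ a constant coordinate.

One number $\Gamma\ge8$ bounds the size of the problem, and we put $\ell=\log\Gamma$.

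**Assumption 1 (Full rank).** $\|Az\|\ge\|z\|/\Gamma$ for all $z\in\mathbb R^k$.

**Assumption 2 (Size).** The numbers $d$, $K$, $\|W\|$, $\|U\|$, $\|A\|$ and $\|V\|$ are at most $\Gamma$.

**Assumption 3 (Bounded pre-activations).** Every example lies in the set $\mathcal X$ of points with $\|x\|\le1$, $\|a\|_\infty\le\ell$, $\|u\|_\infty\le\ell$ and $g(u)\in\Delta$.

Assumption 1 implies $K\ge k$. In a deep network it requires every hidden unit to be connected to the output. Assumption 3 restricts only the values taken on the stream, so the weights may be polynomially large. The learner knows $\Gamma$, $H$ and $g$, but none of $W,U,A,V$.

### 2.2. Cost-sensitive selective sampling

There is a finite set of at least two actions, and action $i$ has a known cost $C(y,i)\in[0,1]$ on label $y$. Let $C_i(p)=\sum_yp_yC(y,i)$. The *margin* of $p$ is the difference between the two smallest of the numbers $C_i(p)$.

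In round $t=1,\dots,T$, an adversary who knows the network and the whole past chooses $x_t\in\mathcal X$. The learner picks an action $\hat y_t$ and may then query the label $y_t\sim p^*(x_t)$. Let $N_T$ be the number of queries, and define

$$R_T=\sum_{t=1}^T\Big(C_{\hat y_t}(p^*(x_t))-\min_iC_i(p^*(x_t))\Big),\qquad T_\epsilon=\#\{t:\ p^*(x_t)\text{ has margin at most }\epsilon\}.$$

## 3. Selective sampling with implicit equations

### 3.1. Features

The features depend on an input $x$ and on a candidate forecast $p\in\Delta$. We first map $p$ back to scores.

For the identity link, let $\lambda(p)=p$. For the softmax, replace the logarithm below $\Gamma^{-3}$ by its tangent line at that point. Apply the resulting function to each entry of $p$ and subtract the mean to get $\lambda(p)$.

The modified logarithm has slope between $1$ and $\Gamma^3$ on $[0,1]$, and softmax probabilities on $\mathcal X$ are at least $\Gamma^{-3}$. So for either link and any $x\in\mathcal X$ we have $\lambda(p^*(x))=u$. The errors $e=p^*(x)-p$ and $v=u-\lambda(p)$ therefore satisfy

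$$\langle v,e\rangle\ge\|e\|^2,\qquad\|e\|\le\|v\|\le\Gamma^3\|e\|.\tag{2}$$

For an integer $m$, let $\phi(x,p)\in\mathbb R^D$ list all monomials of degree at most $7m$ in the entries of $x$ and $\lambda(p)$, each multiplied by $\Gamma^{-14m}$. There are at most $2\Gamma$ variables, each bounded by $3\ell+1\le\Gamma$. Hence $D\le\Gamma^{14m}$ and $\|\phi\|\le1$.

### 3.2. A learner for one accuracy

Fix $\alpha\in(0,1]$ and an accuracy $\epsilon\in(0,1]$. With the universal constant $c_1\ge14$ from Proposition 2, set

$$J=\Big\lceil\frac{22c_1H\ell}{\alpha}\Big\rceil,\quad m=\Big\lceil100J^2\ell+\frac2J\log\frac1\epsilon\Big\rceil,\quad\Lambda=\Gamma^{c_1Hm},\quad n_\epsilon=\Big\lceil\frac{\Lambda^{11}}{\epsilon^2}\Big\rceil.\tag{3}$$

**Algorithm 1 (Base learner).** Start with $M=I_D$ and $G=0\in\mathbb R^{K\times D}$. Given an input $x$:

1. Find a finitely supported distribution $\mu$ on $\Delta$ such that
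$$\mathbb E_{p\sim\mu}\big\langle GM^{-1}\phi(x,p),\,y-p\big\rangle\le1/n_\epsilon\quad\text{for all }y\in\Delta.\tag{4}$$
2. Compute $w=\mathbb E_\mu[\phi^\top M^{-1}\phi]$. If $w\le\epsilon^2/\Lambda^9$, answer $\mathbb E_\mu[p]$.
3. Otherwise request the label $y$. Add $\mathbb E_\mu[\phi\phi^\top]$ to $M$ and $\mathbb E_\mu[(y-p)\phi^\top]$ to $G$.

We will show that fewer than $n_\epsilon$ updates occur, so the field $F(p)=GM^{-1}\phi(x,p)$ has norm at most $\sqrt2\,n_\epsilon$. To carry out step 1, run $4n_\epsilon^4$ iterations of
$$p_{i+1}=\mathrm{Proj}_\Delta\big(p_i+F(p_i)/(2n_\epsilon^3)\big).$$
The regret bound for projected gradient steps (Zinkevich, 2003) gives $\sum_i\langle F(p_i),y-p_i\rangle\le4n_\epsilon^3$ for every $y\in\Delta$. The uniform distribution on the iterates therefore satisfies (4).

For the softmax link with $H\ge2$, step 1 is different. There $\mu$ is the point mass at an exponentially weighted average forecast, described in Appendix C.2. This variant is not computationally efficient.

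### 3.3. The query rule

**Algorithm 2 (Selective sampler).** Keep one copy of Algorithm 1 for each accuracy $\epsilon_j=2^{-j}$, $1\le j\le j_{\max}=\lceil\log_2(2T)\rceil$. In round $t$, let $\hat p$ be uniform, and present $x_t$ to the copies $j=1,2,\dots$ in order.

1. If copy $j$ requests the label, play the best action for $\hat p$. Query $y_t$, give it to copy $j$ only, and end the round.
2. Otherwise replace $\hat p$ by the answer of copy $j$. If the margin of $\hat p$ exceeds $\epsilon_j$, or if $j=j_{\max}$, play the best action for $\hat p$ and end the round without a query.

## 4. Main results and their consequences

### 4.1. Regret and label complexity

**Theorem 1.** *Suppose Assumptions 1–3 hold. Let $\alpha\in(0,1]$, $\delta\ge e^{-\Gamma}$ and*
$$Q=\exp\big(cH^3\alpha^{-2}\log^4\Gamma\big).$$
*With probability at least $1-\delta$, Algorithm 2 satisfies*
$$R_T\le\epsilon T_\epsilon+\frac{Q}{\epsilon^{1+\alpha}}\qquad\text{and}\qquad N_T\le T_\epsilon+\frac{Q}{\epsilon^{2+\alpha}}$$
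*for all $\epsilon\in(0,1]$ at once. If $H=1$ or the link is the identity, each round takes $\mathrm{poly}(Q,T)$ arithmetic operations.*

Width, dimension and conditioning affect $Q$ only through $\log\Gamma$. If all margins exceed a fixed $\epsilon$, neither bound depends on $T$.

The usual noise condition gives intermediate rates, on taking $\epsilon=T^{-1/(2+\alpha+\beta)}$.

**Corollary 1.** *If $T_\epsilon\le c_0T\epsilon^\beta$ for all $\epsilon$, then on the event of Theorem 1,*
$$R_T\le(c_0+Q)\,T^{\frac{1+\alpha}{2+\alpha+\beta}},\qquad N_T\le(c_0+Q)\,T^{\frac{2+\alpha}{2+\alpha+\beta}}.$$

As $\alpha\to0$, these exponents tend to $1/(2+\beta)$ and $2/(2+\beta)$. Those are the exponents obtained without hidden layers (Dekel et al., 2010; Agarwal, 2013).

### 4.2. Fine labels and coarse labels

Suppose the classes form two groups and the only task is to name the right group, under the 0/1 cost. The next theorem compares an annotator who reports the class with one who reports only the group.

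**Theorem 2.** *Let $k\ge10$ and $n\le2^k$, and let $T$ be a multiple of $n$. There are a fixed stream of length $T$ and $n+1$ softmax networks with the following properties.*

*(a) Each network has one hidden layer of $k$ logistic units and $2(k+1)$ classes in two groups. It satisfies Assumptions 1–3 with $\Gamma=ck^9$, and all its margins on the stream exceed $1/5$.*

*(b) Consider any randomized algorithm that knows the stream and whose queries reveal only the group. On one of these networks it has*
$$\mathbb E N_T\ge\frac n{100}\qquad\text{or}\qquad\mathbb E R_T\ge\frac T{100\,n}.$$

Take $n=2^k$ and $T=4^k$. With group labels, the regret or the number of queries is at least $2^k/100$. With class labels, Theorem 1 makes both $\exp(O(\log^4k))$.

In this construction the group label itself follows a two-class network satisfying Assumptions 2 and 3. So Assumption 1 cannot be dropped from Theorem 1.

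The choice of activation also matters. Appendix B gives a smooth activation with slopes in $[1,2]$ that is analytic on an interval containing all the pre-activations. For it, a single hidden unit satisfying all three assumptions forces $\exp(\Omega(d^{1/3}))$ queries or regret.

## 5. Discussion

The analysis of the efficient algorithm uses the network only through the equation in Proposition 2, so it applies to other models as well. One example is $\mathbb P(Y=i\mid x)\propto(x^\top W_i)^2$, which Agarwal (2013) uses to test model mismatch. The vector with entries $(x^\top W_i)^2-\|Wx\|^2p_i$ is cubic in $(x,p)$ and equals $\|Wx\|^2(p^*(x)-p)$. It supplies such an equation, with no error, whenever $\|Wx\|\ge1/\Gamma$.

Our constants are far from practical, and we do not know whether $Q$ can be made polynomial. For softmax networks with two or more hidden layers we bound the regret and the queries but give no efficient algorithm. Other activations, such as GELU and softplus, remain open. So do output layers whose kernel has small positive dimension.

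## A. Proofs of main results

The proof of Theorem 1 has four parts. Proposition 1 approximates the graph of the activation by an algebraic curve. Proposition 2 uses full rank to express the hidden units through the class probabilities, which turns that curve into a polynomial in $(x,\lambda(p))$ that measures the error of the forecast $p$. Proposition 3 shows that this polynomial is small wherever the base learner answers. The last part converts accurate probabilities into bounds on regret and queries.

### A.1. An algebraic approximation of the activation

For a polynomial $q$, let $|q|_1$ be the sum of the absolute values of its coefficients.

**Proposition 1.** *Let $J\ge\ell$ and $m\ge100J^2\ell$ be integers. There is a polynomial $P$ of degree at most $7m$, with $|P|_1\le\Gamma^{7m}$, such that*
$$\big|P(a,b)-(\sigma(a)-b)\big|\le\Gamma^{-6}\,|\sigma(a)-b|+e^{-mJ}$$
*whenever $|a|\le\ell$ and $|b|\le\Gamma^5$.*

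**Proof of Proposition 1.** Let $L=2J^2$, and recall that $J\ge\ell\ge2$.

*Step 1: integer nodes.* Choose $l_0,\dots,l_J\in\{0,\dots,L\}$ to maximize the absolute value of their Vandermonde determinant. Let $\omega_0,\dots,\omega_J$ be their Lagrange basis polynomials.

At an integer of $[0,L]$, the value of $\omega_j$ is a ratio of two such determinants, so it has absolute value at most 1. Markov's inequality on $[0,L]$ gives $\max|\omega_j'|\le(2J^2/L)\max|\omega_j|=\max|\omega_j|$. Every point is within $1/2$ of an integer, so $|\omega_j|\le2$ on $[0,L]$.

*Step 2: interpolation in the frequency.* Let $\tau_j(a,z)$ be the part of degree less than $m$ in $z$ of the power series of $e^{az}\omega_j(l_j+z)^{-m}$. Put
$$B_j(a,\zeta)=\omega_j(\zeta)^m\,\tau_j(a,\zeta-l_j).$$
Then $\sum_jB_j(a,\zeta)e^{l_ja}$ has degree less than $N=m(J+1)$ in $\zeta$, and it agrees with $e^{a\zeta}$ to order $m$ at each node. It is therefore the Hermite interpolant of $\zeta\mapsto e^{a\zeta}$. For $\zeta\in[0,L]$ and $|a|\le\ell$, the remainder formula gives

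$$\Big|e^{a\zeta}-\sum_jB_j(a,\zeta)e^{l_ja}\Big|\le\frac{(\ell L)^Ne^{L\ell}}{N!}\le e^{L\ell-3mJ},\tag{5}$$

because $e\ell L/N\le2e/(100J)\le e^{-3}$.

As a polynomial in $a$, $B_j$ has degree less than $m$. To bound its coefficients, write $\omega_j(l_j+z)=\prod_{i\ne j}(1+z/(l_j-l_i))$. The nodes are distinct integers, so the series defining $\tau_j$ is dominated coefficientwise by $e^{az}(1-z)^{-mJ}$. At $a=1$ and $z=1/(2J)$ this majorant is at most $2^{m+1}$.

Hence $|\tau_j(\cdot,z)|_1\le(2JL)^{m-1}2^{m+1}\le(4JL)^m$ for $|z|\le L$. It follows that

$$|B_j(\cdot,\zeta)|_1\le(16J^3)^m\qquad\text{for }\zeta\in[0,L].\tag{6}$$

*Step 3: passing to the logistic function.* For $\theta\in[0,1]$, define
$$q_\theta(a,b)=\sum_{i=0}^{L-1}\binom{L-1}i\sum_{j=0}^JB_j(a,i+\theta)\,b^{l_j}(1-b)^{L-l_j}.$$
Write $s=s(a)$. We have the identities
$$s^{l}(1-s)^{L-l}=(1-s)^Le^{la},\qquad(1-s)e^{\theta a}=(1-s)^L\sum_i\binom{L-1}ie^{(i+\theta)a}.$$
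Together with (5) and (6), they give

$$\big|q_\theta(a,s)-(1-s)e^{\theta a}\big|\le2^Le^{L\ell-3mJ}\le e^{-2mJ},\qquad|q_\theta|_1\le J\,4^L(16J^3)^m.\tag{7}$$

*Step 4: correcting a Taylor polynomial.* Let $\nu=4m$ and $E(a)=\sum_{i<\nu}a^i/i!$. Taylor's formula reads
$$e^a-E(a)=\frac{a^\nu}{\nu!}\int_0^1\nu(1-\theta)^{\nu-1}e^{\theta a}\,d\theta.$$
Let $q=\int_0^1\nu(1-\theta)^{\nu-1}q_\theta\,d\theta$, which is an average of the $q_\theta$. Write $\sigma(a)=a^\iota s(a)$ with $\iota\in\{0,1\}$, and set
$$P_0(a,b)=(a^\iota-b)E(a)-b+\frac{a^{\nu+\iota}}{\nu!}\,q(a,b/a^\iota).$$
Since $L\le m$, this is a polynomial of degree at most $6m$.

We compare it with $(1+e^a)(\sigma(a)-b)=(a^\iota-b)e^a-b$. The difference is
$$f(a,b)=\frac{a^{\nu+\iota}}{\nu!}\,q(a,b/a^\iota)-(a^\iota-b)\big(e^a-E(a)\big).$$
We will use the estimate
$$\frac{\ell^{5m}}{\nu!}\le\ell^m\Big(\frac{e\ell}{4m}\Big)^{4m}\le J^m(100J^2)^{-4m}\le1.$$

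On the graph of $\sigma$, (7) and Taylor's formula give $|f(a,\sigma(a))|\le e^{-2mJ}$.

Off the graph, note that the powers of $a$ in the first term of $f$ are at most $5m$. So for $|a|\le\ell$ and $|b|\le\Gamma^5$,
$$|\partial_bf|\le\frac{\ell^{5m}}{\nu!}\big(L\,|q|_1\Gamma^{5L}+\Gamma\big)\le J^m(100J^2)^{-4m}\,\Gamma^{7L}(16J^3)^m\le e^{-m}.$$
The last step uses $\Gamma^{7L}=e^{14J^2\ell}\le e^m$. Combining the two bounds,

$$|f(a,b)|\le e^{-m}|\sigma(a)-b|+e^{-2mJ}.\tag{8}$$

*Step 5: removing the factor $1+e^a$.* We use Bernstein's theorem (Trefethen, 2013, Theorem 8.2). If a function is analytic and bounded by 1 in the Bernstein ellipse with parameter $\varrho$ around an interval, then it is within $2\varrho^{-m}/(\varrho-1)$ of a polynomial of degree $m$ on that interval.

Take the interval $[-\ell,\ell]$ and $\varrho=1+1/\ell$. The ellipse lies in the strip $|\mathrm{Im}\,a|\le1$, where $|1+e^a|\ge1$. We obtain a polynomial $\chi$ of degree at most $m$ that is within $2\ell e^{-m/(2\ell)}\le2\ell\,\Gamma^{-100}$ of $1/(1+e^a)$. In particular, $|\chi|\le2$ and $|\chi(a)(1+e^a)-1|\le\Gamma^{-7}$ on the interval.

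Let $P=\chi P_0$. By (8),
$$|P-(\sigma(a)-b)|\le(\Gamma^{-7}+2e^{-m})\,|\sigma(a)-b|+2e^{-2mJ},$$
which implies the stated inequality.

That inequality gives $|P|\le4$ on $[-1,1]^2$, so the coefficients of $P$ in the product Chebyshev basis are at most 16. The Chebyshev polynomial of degree $i$ has coefficient norm at most $3^i$. Thus $|P|_1\le16(7m+1)^23^{7m}\le\Gamma^{7m}$. □

### A.2. An implicit equation for the network

**Proposition 2.** *There is a universal constant $c_1\ge14$ for which the following holds under Assumptions 1–3. Let $J,m$ be as in Proposition 1, and put $\Lambda=\Gamma^{c_1Hm}$ and $\eta=\Lambda e^{-mJ}$. There is a matrix $\Theta\in\mathbb R^{K\times D}$ with $\|\Theta\|_F\le\Lambda$ such that, for all $x\in\mathcal X$ and $p\in\Delta$, the vectors $r=\Theta\phi(x,p)$ and $e=p^*(x)-p$ satisfy*

$$\|e\|-\eta\le\|r\|\le\Lambda\|e\|+\eta.\tag{9}$$

*If $H=1$ or the link is the identity, then also*

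$$\langle r,e\rangle\ge\|e\|^2-\eta^2.\tag{10}$$

**Proof of Proposition 2.** Let $A^+$ be the pseudo-inverse of $A$, so that $A^+A=I$ and $\|A^+\|\le\Gamma$. Define
$$b=A^+(\lambda(p)-Vx),\qquad\tilde a=Wx+Ub,\qquad v^\perp=Ab+Vx-\lambda(p).$$
All three are linear in $(x,\lambda(p))$. The vector $b$ holds the hidden values that the forecast $p$ suggests.

Let $z=h-b$, and recall that $v=u-\lambda(p)$. Then
$$z=A^+v,\qquad v^\perp=(I-AA^+)v,\qquad v=Az+v^\perp,\qquad a-\tilde a=Uz.$$
By (2), $\|z\|\le\Gamma^4\|e\|\le\sqrt2\,\Gamma^4$. Hence $\|b\|_\infty\le\Gamma^5$ and $\|\tilde a\|_\infty\le\Gamma^6$.

Define $\rho\in\mathbb R^k$ by $\rho_l=P(\tilde a_l,b_l)$. Proposition 1 compares $P(a_l,b_l)$ with $z_l=\sigma(a_l)-b_l$. To pass from $a_l$ to $\tilde a_l$, we use the bound $|\partial_aP|\le7m\Gamma^{49m}\le\Gamma^{50m}$, valid on $[-\Gamma^6,\Gamma^6]^2$.

Let the subscripts $(i)$ and $(<i)$ denote restriction to layer $i$ and to the earlier layers. With $\kappa=\Gamma^{51m}$ and $\eta_0=\Gamma e^{-mJ}$, we obtain

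$$\|\rho_{(i)}-z_{(i)}\|\le\Gamma^{-6}\|z_{(i)}\|+\kappa\|z_{(<i)}\|+\eta_0.\tag{11}$$

*One hidden layer.* Set $r=4(A\rho+v^\perp)$. The middle term of (11) is absent, so
$$\|r/4-v\|=\|A(\rho-z)\|\le\tfrac12\|e\|+\Gamma\eta_0.$$
With (2), this gives $\|r\|\le(4\Gamma^3+2)\|e\|+4\Gamma\eta_0$ and
$$\langle r,e\rangle\ge2\|e\|^2-4\Gamma\eta_0\|e\|\ge\|e\|^2-4\Gamma^2\eta_0^2.$$

*Several hidden layers.* By (11) and the inequality $st\le s^2+t^2/4$,
$$\langle\rho_{(i)},z_{(i)}\rangle\ge\tfrac12\|z_{(i)}\|^2-2\kappa^2\|z_{(<i)}\|^2-2\eta_0^2.$$
Give layer $i$ the weight $\gamma_i=(9\kappa^2)^{H-i}$, and let $\Omega$ be the diagonal matrix of these weights. Since $\sum_{i>j}\gamma_i\le\gamma_j/(8\kappa^2)$, summing over the layers yields
$$\langle\Omega\rho,z\rangle\ge\tfrac14\|z\|^2-4\gamma_1\eta_0^2.$$

Set $r=4\Gamma^2(A^+)^\top\Omega\rho+v^\perp$. Because $\|v\|^2\le\Gamma^2\|z\|^2+\|v^\perp\|^2$, we get
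$$\langle r,v\rangle=4\Gamma^2\langle\Omega\rho,z\rangle+\|v^\perp\|^2\ge\|v\|^2-16\Gamma^2\gamma_1\eta_0^2.$$
Inequality (11) also gives $\|r\|\le\Gamma^{O(Hm)}(\|e\|+e^{-mJ})$.

*Conclusion.* In both cases $r$ is a polynomial of degree at most $7m$ in $(x,\lambda(p))$. It is built from $P$ by substituting linear forms of coefficient norm $\Gamma^{O(1)}$ and applying a matrix of norm $\Gamma^{O(Hm)}$. So $r=\Theta\phi$ with $\|\Theta\|_F\le\Gamma^{O(Hm)}$.

Now take $c_1$ large enough. The upper bound in (9) follows. So does (10), since $v=e$ for the identity link.

Finally, an inequality $\langle r,e'\rangle\ge\|e'\|^2-\eta^2$ implies $\|r\|\ge\|e'\|-\eta$. We have one with $e'=e$ or with $e'=v$, and $\|v\|\ge\|e\|$. This proves the lower bound in (9). □

### A.3. Accuracy of the base learner

We now use the parameters (3). They satisfy $\log\Lambda\le\alpha mJ/22$ and $2\log(1/\epsilon)\le mJ\le(\log\Lambda)^2$. Also $\Lambda\ge\Gamma^{14m}$ and $m\ge800$. With $\delta'=\delta\epsilon$, it follows that

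$$n_\epsilon\eta^2\le1,\qquad D\le\Lambda,\qquad\log(1+n_\epsilon)\le\Lambda/8,\qquad\log(1/\delta')\le\Lambda.\tag{12}$$

For the first of these, note that $n_\epsilon\eta^2\le(\Lambda^{14}e^{-mJ})(\epsilon^{-2}e^{-mJ})$ and that both factors are at most 1. This is the step that needs an approximation error far below $\Gamma^{-m}$.

The next lemma says that $r$ is small on the queried examples. Its proof is in Appendix C.2.

**Lemma 1.** *With probability at least $1-\delta'$, Algorithm 1 has $\operatorname{tr}(\Theta M\Theta^\top)\le\Lambda^7$ throughout its first $n_\epsilon$ updates.*

**Proposition 3.** *On any adaptively chosen inputs from $\mathcal X$, Algorithm 1 requests fewer than $n_\epsilon$ labels. We have $n_\epsilon\le Q_0\epsilon^{-2-\alpha}$ with $Q_0=\exp(O(H^3\ell^4/\alpha^2))$. With probability at least $1-\delta\epsilon$, every answer $\hat p$ satisfies $\|\hat p-p^*(x)\|_1\le\epsilon$.*

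**Proof of Proposition 3.** Consider the first $n\le n_\epsilon$ updates. Each has $w>\epsilon^2/\Lambda^9$. By Lemma 2 in Appendix C.1 and (12), these values of $w$ sum to at most $\Lambda^2/4$. Thus $n\le\Lambda^{11}/(4\epsilon^2)$, and the count never reaches $n_\epsilon$. From (3),
$$n_\epsilon\le2e^{\alpha mJ/2}\epsilon^{-2}\le2e^{51\alpha J^3\ell}\epsilon^{-2-\alpha},$$
which has the stated form.

Now suppose the event of Lemma 1 holds and the learner answers at $x$. The Cauchy–Schwarz inequality gives $\|\Theta\phi\|^2\le\operatorname{tr}(\Theta M\Theta^\top)\,\phi^\top M^{-1}\phi$. By (9) and (12),
$$\|\hat p-p^*(x)\|\le\mathbb E_\mu\|e\|\le\mathbb E_\mu\|r\|+\eta\le\sqrt{\Lambda^7w}+\eta\le2\epsilon/\Lambda.$$
The $\ell_1$ bound follows because $2\sqrt K\le\Lambda$. □

### A.4. Proof of Theorem 1

Since $\sum_j\delta\epsilon_j\le\delta$, with probability at least $1-\delta$ all answers of all copies are accurate. We work on this event.

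If $\|\hat p-p^*\|_1\le\epsilon_j$, then each difference $C_i-C_{i'}$ changes by at most $\epsilon_j$ between $\hat p$ and $p^*$. This has three consequences.

- The best action for $\hat p$ has regret at most $\epsilon_j$.
- It has no regret if the margin of $\hat p$ exceeds $\epsilon_j$.
- If the margin of $\hat p$ is at most $\epsilon_j$, then that of $p^*$ is at most $2\epsilon_j$.

A round without a query therefore has regret at most $\epsilon_{j_{\max}}\le1/T$. Such rounds contribute at most 1 in total.

Suppose copy $j\ge2$ makes a query. Then copy $j-1$ answered without ending the round. So the round has regret at most $2\epsilon_j$ and margin at most $4\epsilon_j$. Both statements hold trivially for $j=1$.

Fix $\epsilon$. The copies with $4\epsilon_j\le\epsilon$ query only in rounds counted by $T_\epsilon$, and each of those rounds has regret at most $\epsilon$. By Proposition 3, the remaining copies make at most
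$$\sum_{j:\ \epsilon_j>\epsilon/4}Q_0\epsilon_j^{-2-\alpha}\le2Q_0(4/\epsilon)^{2+\alpha}$$
queries. Their total regret is at most
$$\sum_{j:\ \epsilon_j>\epsilon/4}2Q_0\epsilon_j^{-1-\alpha}\le4Q_0(4/\epsilon)^{1+\alpha}.$$
Both bounds of the theorem follow with $Q\ge128Q_0$.

When step 1 uses (4), copy $j$ spends $\mathrm{poly}(n_{\epsilon_j})$ operations per input. Since $\epsilon_j\ge1/(4T)$, this gives the running time. □

## B. Proof of Theorem 2

As in the lower bounds for ReLU units (Dong et al., 2021; Li et al., 2022), we use nearly orthogonal points and hide a change at one of them. Logistic units have no flat region to hide it in. We use them to imitate one branch of an algebraic function, and place the changed point on another branch.

*The stream.* Let $\varrho=1/(20k)$ and $d_0=1600k^3$. Two independent normalized random sign vectors in $\mathbb R^{d_0}$ have inner product larger than $\varrho$ in absolute value with probability at most $2e^{-2k}$. By a union bound, there are unit vectors $\xi_1,\dots,\xi_n$ with $|\langle\xi_i,\xi_j\rangle|\le\varrho$ for $i\ne j$.

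Let $x^{(j)}=(1,\xi_j,\xi_j^{\otimes3})/\sqrt3$. The stream contains each $x^{(j)}$ exactly $T/n$ times, in any fixed order.

*An algebraic function.* By Rouché's theorem, for $|z|\le1/3$ the equation $t-t^3=z$ has exactly one root $\psi(z)$ in the disc $|t|<1/2$. The function $\psi$ is odd and analytic, and its Taylor coefficients satisfy $|\psi_j|\le3^j/2$. Observe that $t-\psi(t-t^3)$ equals $0$ for $|t|\le1/4$ and equals $1$ at $t=1$.

*Imitating it with logistic units.* The centered logistic function has the expansion
$$S(a)=s(a)-\tfrac12=\sum_{i\ge1\text{ odd}}\frac{2a}{a^2+\pi^2i^2}.$$
It is odd, and its Taylor coefficients satisfy $2\pi^{-j-1}\le|S_j|\le3\pi^{-j-1}$ for odd $j$. For odd $j$, let $\beta_j=\psi_j\varrho^j/S_j$. Then $|\beta_j|\le(3\pi\varrho)^j\le(2k)^{-j}$.

Consider polynomials $q=\sum_jq_jz^j$ of degree less than $k-1$ that are bounded by 1 on $[-1,1]$. Bernstein's growth inequality gives $|q(z)|\le(|z|+\sqrt{1+|z|^2})^k\le e$ on the circle $|z|=1/k$. Hence $|q_j|\le ek^j$, and the functional $q\mapsto\sum_{j\text{ odd}}\beta_jq_j$ has norm at most $e$.

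The dual unit ball of this $(k-1)$-dimensional space is the convex hull of the signed point evaluations. By Carathéodory's theorem, there are $\theta_1,\dots,\theta_k\in[-1,1]$ and reals $\gamma_l$ such that
$$\sum_l|\gamma_l|\le e,\qquad\sum_l\gamma_l\theta_l^j=\beta_j\quad\text{for all odd }j<k-1.$$

Let $F(z)=\sum_l\gamma_lS(\theta_lz)$. The Taylor series of $F(z)$ and $\psi(\varrho z)$ agree below degree $k-1$. So for $|z|\le1$,
$$|F(z)-\psi(\varrho z)|\le\sum_{j\ge k-1}\Big(3e\pi^{-j-1}+\tfrac12(3\varrho)^j\Big)\le16\pi^{-k}.$$

*The networks.* Fix $i\ge1$. At the point $x^{(j)}$, let $t=\langle\xi_i,\xi_j\rangle$ and $z=(t-t^3)/\varrho$. Both are linear in $x^{(j)}$. We have $|z|\le1$ if $j\ne i$, and $z=0$ if $j=i$. Define
$$h_l=s(\theta_lz),\qquad f_i=\tfrac12-t+F(z).$$
Then $f_i$ is linear in $(x,h)$, and

$$f_i(x^{(i)})=-\tfrac12,\qquad\big|f_i(x^{(j)})-\tfrac12\big|\le16\pi^{-k}\quad\text{for }j\ne i.\tag{13}$$

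Network $0$ has $W=0$ and $f_0=1/2$.

The classes are the pairs $(b,l)\in\{0,1\}\times\{0,\dots,k\}$, and $b$ is the group. Before centering, network $i$ gives class $(b,l)$ the score $bf_i+h_l$, where $h_0=0$.

Row $(0,l)$ of $A$ minus row $(0,0)$ is the $l$-th coordinate vector. So the smallest singular value of $A$ is at least $1/\sqrt{2k}$. The dimension and the weight norms are $O(k^9)$, and the pre-activations and scores are at most 3 in absolute value. Group 1 has probability $s(f_i)$, so the margin is $\tanh(|f_i|/2)>1/5$. This proves (a).

*Change of measure.* Suppose that (b) fails, so both expectations are below the stated values on every network. Under network 0, the following three facts hold.

- Some point $x^{(i)}$ has probability below $1/100$ of ever being queried.
- More than $n$ queries are made with probability below $1/100$.
- Each prediction of group 0 has regret above $1/5$. So at least $T/(2n)$ such predictions are made with probability below $1/10$.

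Let $\mathcal E$ be the event that none of these three things happens. Then $\mathbb P_0(\mathcal E)\ge0.88$.

The function $\log s$ is 1-Lipschitz. By (13), on $\mathcal E$ the likelihood ratio of network $i$ to network 0 is at least $\exp(-16n\pi^{-k})\ge0.8$. Hence $\mathbb P_i(\mathcal E)\ge1/2$.

On $\mathcal E$, the algorithm predicts group 1 on more than $T/(2n)$ occurrences of $x^{(i)}$. Under network $i$, each of these has regret above $1/5$. So $\mathbb E_iR_T\ge T/(20n)$, a contradiction. □

**Remark.** Take $\psi$ itself as the activation, extended smoothly outside $[-1/4,1/4]$ with slopes in $[1,2]$. With one hidden unit and two classes, the score difference $f_i=\frac12-t+\psi(t-t^3)$ satisfies (13) with no error, and Assumption 1 holds. Now $\varrho=1/4$ suffices, so $d=O(\log^3n)$. The same argument proves the claim at the end of Section 4.2.

## C. Auxiliary results for Theorem 1

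### C.1. Two standard inequalities

**Lemma 2.** *The values of $w$ in the first $n$ updates of Algorithm 1 sum to at most $2D\log(1+n)$.*

*Proof.* For a positive semidefinite matrix $X$, we have $\det(I+X)\ge1+\operatorname{tr}X$. So an update multiplies $\det M$ by at least $1+w$. Since $w\le1$, this factor is at least $e^{w/2}$. After $n$ updates, $\det M\le(1+n)^D$. □

**Lemma 3.** *Let $b_t\in\mathbb R^K$ be determined before $y_t$ is drawn, let $\xi_t=y_t-p^*(x_t)$, and let $\theta>0$. With probability at least $1-\delta'$, for all $n$,*
$$-\sum_{t\le n}\langle b_t,\xi_t\rangle\le\frac\theta4\sum_{t\le n}\|b_t\|^2+\frac1\theta\log\frac1{\delta'}.$$

*Proof.* The values of $\langle b_t,y_t\rangle$ lie in an interval of length at most $\sqrt2\|b_t\|$. By Hoeffding's lemma, the partial products of $\exp(-\theta\langle b_t,\xi_t\rangle-\theta^2\|b_t\|^2/4)$ form a supermartingale. Ville's inequality gives the claim. □

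### C.2. Proof of Lemma 1

All sums below run over the first $n\le n_\epsilon$ updates. When we apply Lemma 3, we take $b_t=0$ in the other rounds.

Let $S=\sum\mathbb E_\mu\|r\|^2$. Then
$$\operatorname{tr}(\Theta M\Theta^\top)=\|\Theta\|_F^2+S\le\Lambda^2+S,$$
so it is enough to show that $S\le12\Lambda^6$.

*Forecasts satisfying (4).* In this case (10) holds. Consider the potential $\Psi=\operatorname{tr}(GM^{-1}G^\top)$. An update can only decrease $M^{-1}$. Expanding the square and using Jensen's inequality, it therefore increases $\Psi$ by at most
$$2\,\mathbb E_\mu\langle GM^{-1}\phi,\,y-p\rangle+\mathbb E_\mu\big[\|y-p\|^2\,\phi^\top M^{-1}\phi\big]\le\frac2{n_\epsilon}+2w.$$
By Lemma 2 and (12), $\Psi\le2+\Lambda^2/2\le\Lambda^2$. The Cauchy–Schwarz inequality then gives

$$\operatorname{tr}(\Theta G^\top)\le\sqrt{(\Lambda^2+S)\,\Psi}\le\frac{\Lambda^2+S}{8\Lambda^2}+2\Lambda^4.\tag{14}$$

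For a lower bound, write $y-p=e+\xi$. Then
$$\operatorname{tr}(\Theta G^\top)=\sum\mathbb E_\mu\langle r,e\rangle+\sum\langle\mathbb E_\mu r,\xi\rangle.$$
By (9) and (10), $\langle r,e\rangle\ge\|r\|^2/(2\Lambda^2)-2\eta^2$. With (12), the first sum is therefore at least $S/(2\Lambda^2)-2$.

Apply Lemma 3 with $b_t=\mathbb E_\mu r$ and $\theta=1/(2\Lambda^2)$. With probability at least $1-\delta'$, the second sum is at least $-S/(8\Lambda^2)-2\Lambda^3$ for all $n$. Comparing with (14),
$$\frac S{4\Lambda^2}\le2\Lambda^4+2\Lambda^3+3\le3\Lambda^4,$$
as required.

*Deep softmax networks.* Let $\mathcal G$ be the finite set of softmax networks (1) with at most $\Gamma$ units in $H$ layers, whose weights are multiples of $\Gamma^{-cH}/n_\epsilon$ in $[-2\Gamma,2\Gamma]$. On the unit ball, the output of a network is $\Gamma^{O(H)}$-Lipschitz in its at most $4\Gamma^2$ weights. So some member of $\mathcal G$ is uniformly within $1/n_\epsilon$ of $p^*$. For $c_1$ large enough, $\log|\mathcal G|\le\Gamma^{O(1)}\log n_\epsilon\le\Lambda^2$.

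The forecast $p$ at $x$ is the average of $f(x)$ over $f\in\mathcal G$. The weight of $f$ is proportional to $\exp(-\frac14\sum\|f(x_t)-y_t\|^2)$, where the sum runs over past updates.

The loss $\|p-y\|^2$ is $\frac14$-exp-concave on $\Delta$. The total loss of this forecaster thus exceeds that of any $f\in\mathcal G$ by at most $4\log|\mathcal G|$ (Cesa-Bianchi & Lugosi, 2006, Proposition 3.1). Comparing with the member of $\mathcal G$ closest to $p^*$,
$$\sum\big(\|e\|^2+2\langle e,\xi\rangle\big)=\sum\big(\|p-y\|^2-\|p^*(x)-y\|^2\big)\le4\Lambda^2+3.$$

Apply Lemma 3 with $b_t=e$ and $\theta=1$. With probability at least $1-\delta'$, we get $\sum\|e\|^2\le8\Lambda^2+4\Lambda+6\le\Lambda^3$ for all $n$. By (9) and (12), $S\le2\Lambda^5+2$. □
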